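\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{times}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\emp}{\widehat{R}}
\newcommand{\Rbar}{\overline{R}}
\newcommand{\pen}{{\textrm{\tiny\textup{PEN}}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof that margin-regularized 1-NN is Bayes consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich and Weiss proved that the $1$-nearest neighbor classifier becomes strongly Bayes consistent in bounded doubling spaces once its sample is pruned to a margin chosen by structural risk minimization. We give an elementary proof of their theorem, for the same algorithm, the same penalty and every distribution. The proof consists of two short lemmas. One applies Hoeffding's inequality to unions of small balls. The other applies the law of large numbers to a single difference of distance functions.
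\end{abstract}

\section{Introduction}
The nearest neighbor (NN) rule gives a test point the label of the closest training point. Since it copies noisy labels along with the good ones, its error need not approach the Bayes risk $R^*$ \citep{CH67}. The classical remedy is a vote among a growing number of neighbors \citep{Stone77,DGL96}.

\citet{KW15} showed that a single neighbor suffices if the sample is pruned first. Their analysis introduces a two-parameter surrogate loss and stratifies both parameters along a grid. It controls each stratum by Rademacher complexity, using Talagrand's contraction lemma and a separate complexity estimate for Lipschitz classes. It then reaches $R^*$ through the density of continuous functions in $L_1$ and their uniform approximation by Lipschitz functions. This paper proves the same theorem without these tools.

\paragraph{Main results.}
For each margin $\g$, the learner deletes as few of its $n$ examples as possible so that the two classes end up at least $\g$ apart. It selects the $\g$ that minimizes the deleted fraction plus a penalty, and returns the $1$-NN classifier $h_n$ of the remaining examples. Theorem~\ref{thm:main}, which is the main theorem of \citet{KW15}, states that the error of $h_n$ tends to $R^*$ almost surely.

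Our starting point is that the penalty contains a term $4\delta_n/\g$, where $\delta_n$ is a nonrandom scale. For $\g\le4\delta_n$, the penalized risk is at least $1$ and so bounds the error trivially. For $\g>4\delta_n$, the classifier is constant on every $\delta_n$-ball that contains a retained example. One fixed cover by $o(n)$ balls therefore handles all margins at once, and we can work with the $0$--$1$ loss throughout.

From probability we need only Hoeffding's inequality, the Borel--Cantelli lemma and the strong law of large numbers. We also use the approximation of Borel sets by closed subsets, which is proved in the Appendix. The metric space need not be complete.

\paragraph{Related work.}
The view of $1$-NN as the sign of a Lipschitz function is due to \citet{LB04}, and pruning by vertex cover to \citet{GKK14}. We keep the two-term decomposition of \citet{KW15} and replace their treatment of both terms.

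We know of no other proof of their theorem. The later consistency results of \citet{KSW17}, \citet{HKSW21} and \citet{GW21} concern different rules, which relabel a set of prototypes by majority vote; the last two hold in all separable metric spaces. Vertex cover pruning reappears in the study of adversarial robustness \citep{YRWC20}. There, \citet{BC20} show that pruning at a \emph{fixed} margin, followed by $1$-NN, approaches the optimal robust accuracy in probability on totally bounded spaces.

Our ingredients are known. The closest precedent for Lemma~\ref{lem:I} is the work of \citet{XM12}, who bound the error of a large-margin classifier by cutting the space into small labeled cells. Our cover argument is a one-sided variant of their pseudo-robustness bound, and finite covers play a similar role in \citet{BC20}. A union bound over all unions of cells is the usual proof of the Bretagnolle--Huber--Carol inequality, and is also used by \citet{GW21}. Lemma~\ref{lem:II} separates closed subsets of the two classes by distance functions, as in the metric version of Urysohn's lemma. Regularity of the measure serves a similar purpose in the consistency proof for support vector machines of \citet{Steinwart02}. Our contribution is to observe that these devices, with one cover per sample size, prove the whole theorem, including the data-dependent choice of margin.

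\section{Preliminaries}
\paragraph{Metric spaces.}
Let $(\X,\rho)$ have diameter $1$ and doubling dimension $d<\infty$, so that each ball is covered by $2^d$ balls of half its radius. Viewing $\X$ as a ball of radius $2$ and halving $\lceil\log_2(2/\delta)\rceil$ times, we can cover $\X$ by at most $(4/\delta)^d$ balls of any radius $\delta\in(0,1]$.

Write $\F_2$ for the set of $2$-Lipschitz functions $\X\to[-1,1]$. With the convention $\rho(x,\emptyset)=1$, the distance to a set is a $1$-Lipschitz function with values in $[0,1]$. Hence, for all $K_+,K_-\subset\X$,
\begin{equation}
\label{eq:dist}
\rho(\cdot,K_-)-\rho(\cdot,K_+)\in\F_2 .
\end{equation}

\paragraph{Learning model.}
The pairs $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ are independent, with an arbitrary common Borel law $P$ on $\X\times\{-1,1\}$. The sample $S=(X_i,Y_i)_{i\le n}$ has empirical measure $P_n$. A classifier is a measurable map $h:\X\to\{-1,1\}$. Its error is $R(h)=P(h(X)\ne Y)$, and $R^*=\inf_hR(h)$. The inequality of \citet{Hoeffding63} states that $\P(P_n(A)-P(A)>\eps)\le e^{-2n\eps^2}$ for each fixed Borel set $A$ and each $\eps>0$.

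\paragraph{Margin risk.}
For $f\in\F_2$ and $\g>0$, put
\begin{align*}
R_\g(f)&=P(Yf(X)<\g), & \emp_{n,\g}(f)&=\tfrac1n\,\bigl|\{i\le n:Y_if(X_i)<\g\}\bigr|,\\
R(f)&=P(Yf(X)<0), & \Rbar(f)&=P(Yf(X)\le0).
\end{align*}
We write $h=\sign(f)$ for any classifier that agrees with the sign of $f$ wherever $f\ne0$. The two classifiers that send all zeros of $f$ to $+1$ and to $-1$, respectively, have average error $(R(f)+\Rbar(f))/2$, so this average is at least $R^*$. Thus, however ties are broken,
\begin{equation}
\label{eq:ties}
2R^*-\Rbar(f)\;\le\;R(f)\;\le\;R(\sign(f))\;\le\;\Rbar(f).
\end{equation}

\section{Learning Algorithm: Regularized $1$-NN}
\label{sec:alg}
We recall the learner of \citet{KW15}. It chooses a pair $(f_n^*,\g_n^*)$ attaining
\begin{equation}
\label{eq:srm}
\emp^\pen_{n,*}=\min_{f\in\F_2,\;0<\g\le1}\Big(\emp_{n,\g}(f)+r^\pen(n,\g)\Big),
\end{equation}
where
\[
r^\pen(n,\g)=\frac{4\delta_n}{\g}
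+\sqrt{\frac{\frac{c_1}{d+1}\log(n/c_d)+2c_1\log\log\frac{2e}{\g}}{n}},
\qquad
\delta_n=\Big(\frac{c_d}{n}\Big)^{\frac1{2(d+1)}} .
\]
Here $c_1$ and $c_d$ may be any positive constants, and $n\ge c_d$.\footnote{Allowing $\g>1$ changes nothing for large $n$. Such a margin has empirical risk $1$, while one of the constant functions $\pm1$ has objective at most $1/2+r^\pen(n,1)<1$ at $\g=1$.}
The consistency proof uses only that $\delta_n\le1$ and
\begin{equation}
\label{eq:pen}
r^\pen(n,\g)\ge\frac{4\delta_n}{\g},
\qquad
n\delta_n^d\to\infty,
\qquad
r^\pen(n,\g)\to0\ \text{ for each fixed }\g .
\end{equation}
It applies to every minimizer in (\ref{eq:srm}). The rest of this section checks the known fact that the pruned $1$-NN rule supplies one \citep{LB04,GKK14}.

\paragraph{Inner routine: a fixed margin.}
Join two examples by an edge if their labels differ and their distance is less than $\g$. Delete a minimum vertex cover $C$ of this graph, and let $\tilde S_+$ and $\tilde S_-$ be the remaining positive and negative points. Their $1$-NN classifier is the sign of
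\[
f_{\tilde S}=\rho(\cdot,\tilde S_-)-\rho(\cdot,\tilde S_+)\in\F_2 .
\]
Each remaining example has $Y_if_{\tilde S}(X_i)\ge\g$, so $\emp_{n,\g}(f_{\tilde S})\le|C|/n$. Conversely, any $f\in\F_2$ changes by less than $2\g$ along an edge, so the examples with $Y_if(X_i)<\g$ form a vertex cover. Hence $f_{\tilde S}$ minimizes $\emp_{n,\g}$ over $\F_2$, with value $|C|/n$.\footnote{\citet{KW15} also describe this term in words as the training error of the pruned classifier, which can be smaller. Their objective, algorithm and proof use the margin risk, as we do.}

\paragraph{Outer loop: choosing the margin.}
List $0$, $1$ and the distances between oppositely labeled examples in increasing order. If $a<b$ are consecutive entries, the graph is the same for all $\g\in(a,b]$, and the penalty is smallest at $b$. So the minimum in (\ref{eq:srm}) is attained by running the inner routine at each positive entry of the list.

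\section{Consistency proof}
\begin{theorem}[{\citealp[Theorem 2]{KW15}}]
\label{thm:main}
Let $(f_n^*,\g_n^*)$ be any minimizers in (\ref{eq:srm}), and let $h_n=\sign(f_n^*)$. Then, almost surely,
\[
\lim_{n\to\infty}R(f_n^*)=\lim_{n\to\infty}R(h_n)=R^* .
\]
\end{theorem}

By (\ref{eq:ties}), it is enough to prove that $\limsup_n\Rbar(f_n^*)\le R^*$ almost surely. We write
\[
\Rbar(f_n^*)-R^*
=\Big(\Rbar(f_n^*)-\emp^\pen_{n,*}\Big)+\Big(\emp^\pen_{n,*}-R^*\Big)
=\mathrm{(I)}+\mathrm{(II)}
\]
and show that each term has upper limit at most $0$.

\subsection{The term (I)}
\begin{lemma}
\label{lem:I}
There are random variables $\Delta_n\to0$ almost surely such that, for all $f\in\F_2$ and all $\g>0$,
\[
\Rbar(f)\le\emp_{n,\g}(f)+\frac{4\delta_n}{\g}+\Delta_n .
\]
\end{lemma}

\begin{proof}
Fix a nonrandom cover of $\X$ by $N_n\le(4/\delta_n)^d=o(n)$ balls of radius $\delta_n$. A \emph{cell} is a set $B\times\{y\}$, where $B$ is one of these balls and $y=\pm1$. Let $\A_n$ consist of all unions of cells, including the empty one, and put
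\[
\Delta_n=\max_{A\in\A_n}\big(P_n(A)-P(A)\big)\ge0 .
\]
Since $|\A_n|\le4^{N_n}$, Hoeffding's inequality gives
\begin{equation}
\label{eq:hoeff}
\P(\Delta_n>\eps)\le4^{N_n}e^{-2n\eps^2}.
\end{equation}
This is summable for each $\eps>0$, so $\Delta_n\to0$ almost surely by Borel--Cantelli.

The claimed inequality is trivial if $\g\le4\delta_n$. Otherwise, let $A$ be the union of the cells throughout which $yf(x)>0$. On each ball, $f$ varies by at most $4\delta_n<\g$, so $A$ contains every example with $Y_if(X_i)\ge\g$. Therefore
\[
\Rbar(f)\;\le\;1-P(A)\;\le\;1-P_n(A)+\Delta_n\;\le\;\emp_{n,\g}(f)+\Delta_n .\qedhere
\]
\end{proof}

Taking $(f,\g)=(f_n^*,\g_n^*)$ and using (\ref{eq:pen}), we obtain $\mathrm{(I)}\le\Delta_n\to0$ almost surely.

\subsection{The term (II)}
\begin{lemma}
\label{lem:II}
Almost surely, $\limsup_{n}\emp^\pen_{n,*}\le R^*$.
\end{lemma}

\begin{proof}
Fix $\eps>0$ and a classifier $h$ with $R(h)<R^*+\eps$. By regularity of the law of $X$ (see the Appendix), there are closed sets $K_\pm\subset\{h=\pm1\}$ with $P(X\notin K_+\cup K_-)<\eps$. The function
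\[
g=\rho(\cdot,K_-)-\rho(\cdot,K_+)
\]
lies in $\F_2$ by (\ref{eq:dist}). It is positive on $K_+$ and negative on $K_-$, because these sets are closed and disjoint. Hence $\Rbar(g)\le R(h)+\eps<R^*+2\eps$. As $\g\downarrow0$, the events $\{Yg(X)<\g\}$ decrease to $\{Yg(X)\le0\}$, so we can fix $\g\in(0,1]$ with $R_\g(g)<R^*+2\eps$.

The pair $(g,\g)$ depends neither on $n$ nor on the sample. By (\ref{eq:srm}), (\ref{eq:pen}) and the strong law of large numbers, almost surely
\[
\emp^\pen_{n,*}\;\le\;\emp_{n,\g}(g)+r^\pen(n,\g)\;\longrightarrow\;R_\g(g)\;<\;R^*+2\eps .
\]
Now let $\eps$ run through $1,\frac12,\frac13,\ldots$
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\paragraph{Remark.}
The proof retains a computable error bound. By (\ref{eq:hoeff}), with probability at least $1-\alpha$ the term $\Delta_n$ in Lemma~\ref{lem:I} is at most $\sqrt{(N_n\log4+\log(1/\alpha))/(2n)}$. The proof also covers other penalties satisfying (\ref{eq:pen}). For example, $\delta_n=1/\log n$ and $r^\pen(n,\g)=4/(\g\log n)$, for $n\ge3$, give a strongly consistent learner that does not need to know $d$.

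\appendix
\section{Appendix}
\subsection*{Background on metric measure spaces}
We recall the textbook proof \citep[Theorem 1.1]{Billingsley99} of the following fact. If $\mu$ is a Borel probability measure on a metric space and $E$ is a Borel set, then for every $\eps>0$ there are a closed set $K$ and an open set $U$ with $K\subset E\subset U$ and $\mu(U\setminus K)<\eps$.

A closed set $E$ has this property, since the open sets $\{\rho(\cdot,E)<1/k\}$ decrease to $E$. The property passes to complements, by complementing and exchanging $K$ and $U$. It also passes to countable unions: given $K_j\subset E_j\subset U_j$ with $\mu(U_j\setminus K_j)<\eps2^{-j-1}$ for $j\ge1$, take $U=\bigcup_jU_j$ and $K=\bigcup_{j\le m}K_j$ with $m$ large. The sets with this property thus form a $\sigma$-algebra containing the closed sets, and so include all Borel sets.

\end{document}
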